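# When Is a Quantile Easier to Evaluate Off-Policy Than the Mean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantiles of a policy's return are often preferred to its mean because they are less sensitive to heavy tails. We show that they are more sensitive to long horizons, and we determine which effect prevails. For discounted, history-dependent decision processes, we find the minimax rate of quantile off-policy evaluation up to a logarithmic factor. The rate is given jointly in the overlap between the policies, the number of reward moments, the smoothness of the return density and the accuracy of a conditional generator. It yields the exact level of overlap at which a quantile becomes polynomially harder than the mean. It also reveals a regime in which no method can debias a generator, even when the behavior policy is known. For bounded rewards we obtain the rate up to constants, for every horizon and every discount sequence.

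*Keywords: quantile, off-policy evaluation, curse of horizon, heavy tails, conditional generative model, minimax rate.*

## 1 Introduction

Off-policy evaluation (OPE) uses trajectories logged under a behavior policy to assess a different target policy. Xu, Shi, Luo, Wang and Song (2022) developed a doubly robust (DR) estimator for quantiles of the return in multi-stage studies. It uses a conditional generator as the outcome model and needs no Markov assumption. They proved asymptotic normality for a fixed number of stages. They also argued that quantile-based evaluation is more stable than the DR mean when rewards are heavy-tailed or propensity scores are small.

In a sequential study, small propensity scores arise automatically, since they multiply across stages. This raises a question. *When the horizon is long and the rewards are heavy-tailed, is a quantile easier or harder to evaluate than the mean, and how much can a generator help?*

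For the mean, Kallus and Uehara (2022) derived the infinite-horizon efficiency bound in non-Markov models. Hu and Wager (2023) obtained slower minimax rates for long-run averages under mixing. For distributions, Chandak et al. (2021) proposed importance sampling estimators. Huang et al. (2022) proved that the large-sample minimax sup-norm error at a fixed horizon is governed by the second moment of the full trajectory weight, which typically diverges with the horizon. Rowland et al. (2024), Kuang et al. (2026) and Cheng and Zhang (2026) obtained distributional rates under Markov structure. To our knowledge, the minimax rate for a quantile in the long-horizon, history-dependent model has not been determined.

Let $\gamma$ be the discount factor, and suppose the one-step importance ratios are at most $\gamma^{-\kappa}$. For a deterministic target, this says that the logged action matches the target action with probability at least $\gamma^\kappa$. This paper makes three contributions.

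(i) We determine the minimax rate for a quantile, up to a logarithmic factor, for all overlap levels, moment orders, smoothness levels and generator accuracies. It is attained by a new estimator that, at late stages, reweights only the large rewards and leaves the small ones to the generator.

(ii) We locate the crossover with the mean. With finite variance, the mean is estimable at rate $N^{-1/2}$ when $\kappa<2$, whereas a quantile requires $\kappa<1$. With infinite variance, the quantile is easier below an explicit threshold $\kappa^*$ and harder above it.

(iii) For bounded rewards, we find the sample complexity up to constants for arbitrary horizons, reward scales and overlap bounds. A smoothed and truncated version of the score of Xu et al. attains it.

Section 2 introduces the model, Section 3 the estimators and Section 4 the theory. Section 5 concludes. Proofs are in the supplementary material.

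## 2 Sequential Decision Making

### 2.1 Preliminaries

We observe $N$ independent trajectories $(X_k,A_k,R_k)_{k\le K}$, where $K\le\infty$. The action set is finite and has at least two elements. The history is $H_k=(X_1,A_1,R_1,\dots,X_k)$, and $H_{K+1}$ is the whole trajectory when $K$ is finite. The behavior policy $b$ and the target policy $\pi$ are known.

Discount factors are absorbed into the rewards. Put $G_k=R_1+\dots+R_k$, $G_0=0$ and $G=G_K$. Under consistency and sequential randomization, the target return has the law of $G$ under $\mathbb P_\pi$, the trajectory law with $b$ replaced by $\pi$. Let $F$, $f$, $\mu$ and $\eta_\tau$ be its distribution function, density, mean and $\tau$th quantile, for a fixed $\tau\in(0,1)$. The weights

$$w_0=1,\qquad w_k=\prod_{j\le k}\frac{\pi_j(A_j\mid H_j)}{b_j(A_j\mid H_j)}$$

satisfy $\mathbb E_b[w_kZ]=\mathbb E_\pi Z$ for every integrable function $Z$ of $H_{k+1}$.

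Fix numbers $C_k\ge1$ and $\lambda_k>0$ with $\sum_k\lambda_k=1$. Write

$$W_0=1,\qquad W_k=C_1\cdots C_k,\qquad r_k=\sum_{j\ge k}\lambda_j .$$

**Assumptions.** Let $p\in(1,\infty]$, $s\ge0$ and $\delta\in[0,1]$.

- **(B1) Overlap.** $\pi_k(a\mid H_k)\le C_k\,b_k(a\mid H_k)$ for all $a$ and $k$.
- **(B2) Moments.** Given $(H_k,A_k)$, the conditional $L^p$ norm of $R_k$ is at most $\lambda_k$.
- **(B3) Density.** $\|f\|_s\le L$, and $f\ge1/L$ within distance $1/L$ of $\eta_\tau$.
- **(B4) Generator.** We are given kernels $\widehat P_k(\cdot\mid H_k)$, fixed independently of the data. Almost surely under $\mathbb P_\pi$, each is within total variation $\delta$ of the conditional $\mathbb P_\pi$-law of $G$ given $H_k$.

Here $\|f\|_0$ is the supremum norm. For $s>0$ and $\ell=\lceil s\rceil-1$, the norm $\|f\|_s$ is the sum of the supremum norms of $f,\dots,f^{(\ell)}$ and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$.

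**Remark.** Taking $\delta=1$ means that no useful generator is available. Treating the generator as a black box of stated accuracy follows Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025). By Minkowski's inequality, the remaining return $G-G_{k-1}$ has conditional $L^p$ norm at most $r_k$ given $H_k$.

Define $\mathcal R_\tau=\inf_{\widehat\eta}\sup\mathbb E|\widehat\eta-\eta_\tau|$, where the supremum is over environments, policies and generators satisfying (B1)–(B4). Define $\mathcal R_\mu$ in the same way for the mean. The **discounted model** is the case

$$K=\infty,\qquad r_k=\gamma^{k-1},\qquad C_k=\gamma^{-\kappa},\qquad 0<\gamma<1,\quad\kappa>0.$$

Throughout, $\theta=1/(1+s)$, $p'=p/(p-1)$ and $x\vee y=\max(x,y)$.

### 2.2 The Variances of the Doubly Robust Estimators

The difference between the two targets is already visible in their asymptotic variances. Let $K$ be finite and $\pi$ deterministic. For a function $\phi$, put $V_k=\mathbb E_\pi[\phi(G)\mid H_k]$. The DR score with true nuisance functions is $V_1+\sum_kw_k(V_{k+1}-V_k)$.

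Let $\sigma_\mu^2$ be its variance for $\phi(x)=x$. Let $\sigma^2_\tau$ be its variance for $\phi(x)=\mathbb I\{x\le\eta_\tau\}$, divided by $f(\eta_\tau)^2$. This is the variance in Theorem 1 of Xu et al. (2022).

**Lemma 1.** *Suppose $G$ has finite variance, and $f$ is positive on an interval and zero outside it. Let $G^{(k)}$ be a conditionally independent copy of $G$ given $H_k$, and let $G^{(0)}$ be an independent copy. With $\Delta_0=1$ and $\Delta_k=w_k-w_{k-1}$,*

$$\sigma_\mu^2=\frac12\sum_{k=0}^K\mathbb E_\pi\big[\Delta_k|G-G^{(k)}|^2\big],\qquad \int_0^1\sigma_\tau^2f(\eta_\tau)\,d\tau=\frac12\sum_{k=0}^K\mathbb E_\pi\big[\Delta_k|G-G^{(k)}|\big].$$

Thus a quantile pays for the spread of the remaining return, while the mean pays for its square. For discounted i.i.d. rewards and matching probability $\gamma^\kappa$, the $k$th terms have order $\gamma^{(2-\kappa)k}$ for the mean and $\gamma^{(1-\kappa)k}$ for the quantiles. The results below determine what any estimator can achieve when such series diverge.

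## 3 Estimation Procedure

Fix a target accuracy $\varepsilon\in(0,1/2]$. The procedure has three steps.

### Step 1: Smoothing

Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set

$$h=\varepsilon^\theta,\qquad \phi_t(x)=\int_{-\infty}^{(t-x)/h}\mathcal K(u)\,du .$$

Smoothing an indicator before telescoping it is the device of Giles, Nagapetyan and Ritter (2015) for multilevel Monte Carlo. With finite variance and no generator, our bias–variance balance is the analogue of theirs, with $W_k$ in the role of simulation cost.

### Step 2: Distribution Function Estimation

Write $\widehat{\mathbb E}_k$ for integration over $G$ against $\widehat P_k(\cdot\mid H_k)$, and put $m=\#\{k:\delta r_k>\varepsilon\}$. The estimate $\widehat F(t)$ is the sample average of one of two scores.

**1. Truncated DR score.** With $\widehat V_k=\widehat{\mathbb E}_k\phi_t(G)$ and $\widehat V_{K+1}=\phi_t(G)$, let

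$$Y_t=\widehat V_1+\sum_{k=1}^mw_k(\widehat V_{k+1}-\widehat V_k).\tag{1}$$

When $p=\infty$, we first project the output of $\widehat P_k$ onto $[G_{k-1}-r_k,G_{k-1}+r_k]$, which preserves (B4). Without smoothing or truncation, (1) is the score of Xu et al. With $m=0$, it is the direct method. Switching from importance weighting to a model after $m$ steps is due to Thomas and Brunskill (2016).

**2. Windowed score.** With heavy tails, the generator's error can sit on rare large rewards, so we trust it only within a short window. Suppose $p<\infty$ and $\varepsilon\le\delta$. Put $z_0=\varepsilon/\delta$ and $n=\#\{k:r_k>\varepsilon\}\ge m$. For $0\le k<m$, let $I_k=\{G_k\}$. For $m\le k\le n$, let

$$I_k=[\widetilde G_k-nz_0,\ \widetilde G_k+nz_0],\qquad \widetilde G_k=G_m+\sum_{j=m+1}^kR_j\,\mathbb I\{|R_j|>z_0\}.$$

After stage $m$, the window moves only when a large reward is observed. Let $\Phi_k$ be $\phi_t$ evaluated at the point of $I_k$ nearest to $G$. Define

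$$D_k=\widehat{\mathbb E}_{k+1}[\Phi_k-\Phi_{k-1}],\qquad Z_k=\min(1,|R_k|\vee r_k),$$

$$Y_t=\widehat{\mathbb E}_1\Phi_0+\sum_{k=1}^nw_kD_k\,\mathbb I\{r_k^pZ_k^{1-p}\ge\varepsilon\}.\tag{2}$$

The indicator discards rewards that are too rare to matter at accuracy $\varepsilon$.

### Step 3: Quantile Estimation

Since $\widehat F$ need not be monotone, we invert it by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010):

$$\widehat\eta_\tau=-t_0+\int_{-t_0}^{t_0}\mathbb I\{\widehat F(t)<\tau\}\,dt,\qquad t_0=\frac1{\min(\tau,1-\tau)}.$$

## 4 Theory

We take $L$ sufficiently large in terms of $s$ and $\tau$, and also of $\gamma$ in the discounted model. Unless stated otherwise, implied constants depend only on $(s,\tau,L,p,\gamma,\kappa)$. They never depend on $N$, $\varepsilon$ or $\delta$.

### 4.1 Heavy-Tailed Rewards

Set $N^*(\varepsilon)=\varepsilon^{-2}$ if $\varepsilon>\delta$. If $\varepsilon\le\delta$, set

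$$N^*(\varepsilon)=\frac1{\varepsilon^2}\ \max_{\varepsilon/\delta\le z\le1}\ \frac{z^{2-\kappa}}{z\vee\varepsilon^\theta}\Big(\frac z\varepsilon\Big)^{(\kappa/p-1)_+}.\tag{3}$$

**Theorem 1.** *In the discounted model with $1<p<\infty$, for every $\varepsilon\in(0,1/2]$,*

$$N\le N^*(\varepsilon)\ \Longrightarrow\ \mathcal R_\tau\gtrsim\varepsilon,\qquad\quad N\ge N^*(\varepsilon)\ \Longrightarrow\ \mathcal R_\tau\lesssim\varepsilon\log^3(1/\varepsilon).$$

*The upper bound is attained by score (2) if $\varepsilon\le\delta$, and by the direct method otherwise.*

In (3), $z$ is the size of a late reward that carries the return across the quantile. The generator enters only by excluding sizes below $\varepsilon/\delta$.

**Corollary 1.1.** *In the setting of Theorem 1, let $\delta=1$. Up to a factor $\log^3N$, the risks $\mathcal R_\tau$ and $\mathcal R_\mu$ have orders $N^{-1/d_\tau}$ and $N^{-1/d_\mu}$, where $d_\mu=\max(2,p',\kappa)$ and, for $p\le2$,*

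$$d_\tau=\begin{cases}2,&\kappa\le1,\\ 2+\theta(\kappa-1),&1\le\kappa\le p,\\ 1+\kappa\{\theta+(1-\theta)/p\},&p\le\kappa\le p',\\ \kappa+\theta,&\kappa\ge p'.\end{cases}$$

*For $p>2$, the exponent $d_\tau$ is the same as for $p=2$. Consequently:*

1. *If $p\ge2$, then $d_\tau=d_\mu$ for $\kappa\le1$ and $d_\tau>d_\mu$ for $\kappa>1$.*
2. *If $p<2$, then $d_\tau<d_\mu$ for $\kappa<\kappa^*$ and $d_\tau>d_\mu$ for $\kappa>\kappa^*$, where*

$$\kappa^*=\min\Big\{1+(1+s)(p'-2),\ \frac{p'(1+s)}{p+s}\Big\}.$$

For example, take $p=3/2$, a Lipschitz density and $\gamma=0.9$. Then $\kappa^*=2.4$. The median is easier than the mean exactly when the guaranteed matching probability exceeds $0.9^{2.4}\approx0.78$.

**Corollary 1.2.** *In the setting of Theorem 1, if $\kappa>p$ and $N^{-1/2}\le\delta\le N^{-p/(p+\kappa)}$, then $\mathcal R_\tau\asymp\delta$ for large $N$, and the direct method is rate-optimal.*

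At a fixed horizon, a known behavior policy gives root-$N$ estimation however poor the generator is. In contrast, when $\kappa\ge3p$, no estimator improves on the rate of a generator with error $N^{-1/4}$.

### 4.2 Bounded Rewards and Arbitrary Horizons

Define

$$\mathcal V(\varepsilon,h)=1+\sum_{k:\ \delta r_k>\varepsilon}(W_k-W_{k-1})\,\frac{r_k^2}{r_k\vee h}.$$

**Theorem 2.** *Let $p=\infty$, and let $K$, $(\lambda_k)$ and $(C_k)$ be arbitrary. For every $\varepsilon\in(0,1/2]$,*

$$N\varepsilon^2\le\mathcal V(\varepsilon,\varepsilon^\theta)\ \Longrightarrow\ \mathcal R_\tau\gtrsim\varepsilon,\qquad\quad N\varepsilon^2\ge\mathcal V(\varepsilon,\varepsilon^\theta)\ \Longrightarrow\ \mathcal R_\tau\lesssim\varepsilon .$$

*Score (1) attains the upper bound. Both implications hold for $\mathcal R_\mu$ with $\mathcal V(\varepsilon,1)$ in place of $\mathcal V(\varepsilon,\varepsilon^\theta)$. All constants depend only on $(s,\tau,L)$.*

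**Remark.** Let $\delta=1$ and sum the series. In the discounted model, the quantile's sample complexity has order $\varepsilon^{-d_\tau}$, with $d_\tau$ as for $p=2$. An extra factor $\log(1/\varepsilon)$ appears exactly when $\kappa=1$, or when $\kappa=2$ and $s>0$.

Without discounting, take $\lambda_k=1/K$, a fixed $C_k=C>1$ and $\varepsilon^\theta<1/K$. A quantile then needs order $C^K/(K\varepsilon^2)$ trajectories, which is $K$ times as many as the mean.

**Corollary 2.1.** *Consider the discounted model with any $p>1$ and $s\ge0$, and let $\delta$ depend on $N$. If $\kappa<1$, then $\mathcal R_\tau\asymp N^{-1/2}$. If $\kappa\ge1$, then $\mathcal R_\tau=O(N^{-1/2})$ if and only if $\delta=O(N^{-1/2})$.*

In particular, the $o(N^{-1/4})$ generator condition of the fixed-horizon theory does not ensure root-$N$ estimation once $\kappa\ge1$.

## 5 Conclusion

Quantiles resist heavy tails but require more overlap than the mean, and Corollary 1.1 gives the point where the two effects balance.

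The results have three limitations. Theorem 1 leaves a logarithmic gap. The estimators are tuned using the parameters of the class. Finally, the upper bounds use a known behavior policy and a generator guarantee that is uniform over histories. The lower bounds remain valid when the behavior policy is unknown, or when generator error is measured in mean square as in Xu et al. (2022). Matching upper bounds in those settings are open.

---

# Supplementary Material

## A Basic Results

### A.1 Proof of Lemma 1

The terms $w_k(V_{k+1}-V_k)$ are martingale differences under $\mathbb P_b$. The score therefore has variance

$$\operatorname{Var}(V_1)+\sum_k\mathbb E_\pi[w_k(V_{k+1}-V_k)^2].$$

Substitute $w_k=\sum_{j=0}^k\Delta_j$. Since $\pi$ is deterministic, $\Delta_j$ is a function of $H_j$ under $\mathbb P_\pi$. Taking $H_0$ trivial, the variance becomes

$$\sum_{j=0}^K\mathbb E_\pi[\Delta_j\operatorname{Var}_\pi\{\phi(G)\mid H_j\}]=\frac12\sum_{j=0}^K\mathbb E_\pi\big[\Delta_j\{\phi(G)-\phi(G^{(j)})\}^2\big].$$

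The choice $\phi(x)=x$ gives the first identity. For the second, change variables by $\tau=F(t)$ and use $\int(\mathbb I\{x\le t\}-\mathbb I\{y\le t\})^2dt=|x-y|$. ∎

### A.2 Smoothing and Inversion

Fix $t$. Let $\omega(x,\rho)$ be the oscillation (supremum minus infimum) of $\phi_t$ on $[x-\rho,x+\rho]$.

**Lemma 2.** *The following hold uniformly in $t$ and $k$. Constants depend only on $(s,\tau,L)$, and in (c) also on $p$.*

*(a) $|\mathbb E_\pi\phi_t(G)-F(t)|\lesssim\varepsilon$.*

*(b) For $\rho\ge r_k$, we have $\mathbb E_\pi\omega(G_{k-1},\rho)\lesssim\rho$ and $\mathbb E_\pi\omega(G_{k-1},\rho)^2\lesssim\rho^2/(\rho\vee h)$.*

*(c) If $1<p<\infty$ and $\mathbb E_\pi[|Z|^p\mid H_k]\le r_k^p$, then $\mathbb E_\pi\omega(G_{k-1},|Z|)\lesssim r_k$.*

*(d) If $\sup_t\mathbb E\{\widehat F(t)-F(t)\}^2\le e^2$, then $\mathbb E|\widehat\eta_\tau-\eta_\tau|\lesssim e$.*

**Proof.** (a) We have $\mathbb E_\pi\phi_t(G)=\int\mathcal K(u)F(t-hu)\,du$. Taylor's theorem and the vanishing moments bound the error by a multiple of $h^{1+s}=\varepsilon$.

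(b) The function $\phi_t$ is bounded, is $O(1/h)$-Lipschitz, and is constant on each side of $[t-h,t+h]$. Hence

$$\omega(x,\rho)\lesssim\frac{\rho}{\rho\vee h}\,\mathbb I\{|x-t|\le\rho+h\}.$$

Markov's inequality gives $\mathbb P_\pi(|G-G_{k-1}|\le2r_k\mid H_k)\ge1/2$. Therefore

$$\mathbb P_\pi(|G_{k-1}-t|\le\rho+h)\le2\,\mathbb P_\pi(|G-t|\le3\rho+h)\lesssim\rho\vee h,$$

and both bounds follow.

(c) We have

$$\omega(G_{k-1},|Z|)\le\omega(G_{k-1},r_k)+\sum_{i\ge0}\omega(G_{k-1},2^{i+1}r_k)\,\mathbb I\{|Z|>2^ir_k\}.$$

Condition on $H_k$ and apply (b). The $i$th summand has expectation $\lesssim2^{i(1-p)}r_k$, which is summable.

(d) Since $\mathbb E_\pi|G|\le1$, we have $|\eta_\tau|\le t_0$. Thus

$$|\widehat\eta_\tau-\eta_\tau|\le\int_{-t_0}^{t_0}\mathbb I\{|\widehat F(t)-F(t)|\ge|F(t)-\tau|\}\,dt .$$

On this interval, (B3) and monotonicity give $|F(t)-\tau|\gtrsim|t-\eta_\tau|$. By Markov's inequality, the expectation is at most a multiple of $\int\min(1,e^2/x^2)\,dx=4e$. ∎

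## B Upper Bounds

By Lemma 2(a) and (d), it suffices to bound the bias and standard deviation of $\widehat F(t)$ as an estimator of $\mathbb E_\pi\phi_t(G)$. We repeatedly use that two laws within total variation $\delta$ give expectations of a function that differ by at most $\delta$ times its oscillation.

### B.1 Proof of the Upper Bound in Theorem 1

The direct method has bias $\lesssim\delta$ and standard deviation $\lesssim N^{-1/2}$. Its risk is therefore $\lesssim\varepsilon$ whenever $\varepsilon\ge\delta\vee N^{-1/2}$. This settles the case $\varepsilon>\delta$.

Now let $\varepsilon\le\delta$ and use (2). Then $\varepsilon\le z_0\le1$ and $n\asymp\log(1/\varepsilon)$. Since $|G_k-\widetilde G_k|\le nz_0$,

$$G_k\in I_k\subset[G_k-2nz_0,\ G_k+2nz_0]\qquad(0\le k\le n).\tag{4}$$

**Step 1: Bias before discarding.** Let $Y'_t$ be (2) without the indicators. Then

$$\mathbb E_bY'_t=\mathbb E_\pi\Big[\widehat{\mathbb E}_1\Phi_0+\sum_{k=1}^n\widehat{\mathbb E}_{k+1}(\Phi_k-\Phi_{k-1})\Big].$$

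With an exact generator, this would telescope to $\mathbb E_\pi\Phi_n$.

As a function of $G$ with the window held fixed, $\Phi_k$ is constant for $k<m$. For $k\ge m$, its oscillation is at most $\omega(G_k,2nz_0)$, and $r_{k+1}\le z_0$. By Lemma 2(b),

$$|\mathbb E_bY'_t-\mathbb E_\pi\Phi_n|\le2\delta\sum_{k=m}^n\mathbb E_\pi\omega(G_k,2nz_0)\lesssim\delta n^2z_0=n^2\varepsilon .$$

By (4), the point of $I_n$ nearest to $G$ lies between $G_n$ and $G$. Lemma 2(c) then gives $\mathbb E_\pi|\Phi_n-\phi_t(G)|\lesssim r_{n+1}\le\varepsilon$.

**Step 2: Decomposition by reward size.** For $z\in\{1,\frac12,\frac14,\dots\}$, put

$$D_{k,z}=D_k\,\mathbb I\{z/2<Z_k\le z\},\qquad q=(r_k/z)^p .$$

If $k\le m$, then $r_k>z_0$. If $k>m$, then $D_k=0$ unless $|R_k|>z_0$. Hence $D_{k,z}$ vanishes unless $z\ge r_k\vee z_0$. This leaves $O(n^2)$ pairs $(k,z)$, all with $q\le1$.

For each such pair, (B2) gives $\mathbb P_\pi(Z_k>z/2\mid H_k)\le2^pq$; the bound is trivial if $z\le2r_k$. If $z<1$, then $|R_k|\le z$ on the event defining $D_{k,z}$, so (4) yields

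$$|D_{k,z}|\le\omega(G_{k-1},3nz)\,\mathbb I\{Z_k>z/2\}.$$

If $z=1$, we use $|D_k|\lesssim1$ instead. In either case, conditioning on $H_k$ and using Lemma 2(b) gives

$$\mathbb E_\pi|D_{k,z}|\lesssim nqz,\qquad \mathbb E_\pi D_{k,z}^2\lesssim\frac{n^2qz^2}{z\vee h}.\tag{5}$$

**Step 3: Discarded terms.** The map $x\mapsto r_k^px^{1-p}$ is decreasing. If some value $Z_k\in(z/2,z]$ is discarded in (2), then $qz<\varepsilon$. By (5), discarding adds a total bias $\lesssim n^3\varepsilon$.

**Step 4: Retained terms.** If some value $Z_k\in(z/2,z]$ is retained, then $2^{1-p}\varepsilon/z\le q\le1$. Since $W_k\asymp r_k^{-\kappa}$,

$$W_kq\asymp z^{-\kappa}q^{1-\kappa/p}\lesssim z^{-\kappa}(z/\varepsilon)^{(\kappa/p-1)_+}.$$

By (3) and (5),

$$\mathbb E_b(w_kD_{k,z})^2\le W_k\,\mathbb E_\pi D_{k,z}^2\lesssim n^2\varepsilon^2N^*(\varepsilon).$$

The first term of (2) is bounded, and $\varepsilon^2N^*(\varepsilon)\ge1$. Minkowski's inequality over the $O(n^2)$ pairs shows that $\widehat F(t)$ has standard deviation $\lesssim n^3\varepsilon\{N^*(\varepsilon)/N\}^{1/2}\le n^3\varepsilon$. ∎

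### B.2 Proof of the Upper Bound in Theorem 2

Put $U_k=\mathbb E_\pi[\widehat V_{m+1}\mid H_k]$ and $\omega_k=\omega(G_{k-1},r_k)$. Summation by parts turns (1) into

$$Y_t=U_1+\sum_{k=1}^m\big\{w_k(U_{k+1}-U_k)+(w_k-w_{k-1})(U_k-\widehat V_k)\big\}.$$

The braces are martingale differences under $\mathbb P_b$.

**Step 1: Bias.** We have $\mathbb E_bY_t=\mathbb E_\pi\widehat V_{m+1}$. The bias is zero if $m=K$. Otherwise it is at most $\delta\,\mathbb E_\pi\omega_{m+1}\lesssim\delta r_{m+1}\le\varepsilon$.

**Step 2: Variance.** The intervals $[G_{k-1}-r_k,G_{k-1}+r_k]$ are nested. Hence $\widehat V_k$, $\widehat V_{m+1}$ and $U_k$ all lie in the range of $\phi_t$ on the $k$th interval. It follows that

$$|U_k-\widehat V_k|\le\omega_k,\qquad \sum_{j=k}^m\mathbb E_\pi(U_{j+1}-U_j)^2=\mathbb E_\pi(\widehat V_{m+1}-U_k)^2\le\mathbb E_\pi\omega_k^2 .$$

By (B1),

$$\mathbb E_b[(w_k-w_{k-1})^2\mid H_k]\le w_{k-1}^2(C_k-1)\le w_{k-1}(W_k-W_{k-1}).$$

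Using $W_j=1+\sum_{k\le j}(W_k-W_{k-1})$, we obtain

$$\begin{aligned}\operatorname{Var}_bY_t&\lesssim1+\sum_{j=1}^mW_j\,\mathbb E_\pi(U_{j+1}-U_j)^2+\sum_{k=1}^m(W_k-W_{k-1})\mathbb E_\pi\omega_k^2\\&\lesssim1+\sum_{k=1}^m(W_k-W_{k-1})\mathbb E_\pi\omega_k^2 .\end{aligned}$$

By Lemma 2(b), this is $\lesssim\mathcal V(\varepsilon,h)$. For the mean, repeat the argument with $\phi(x)=x$, for which $\omega_k=2r_k$. ∎

## C Lower Bounds

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) in the following form. If the laws of one observation under two instances have $\chi^2$ divergence at most $1/(2N)$, then every estimator has, under one of them, absolute risk at least a quarter of the gap between the parameters.

### C.1 The Construction

The target always plays action 1. The behavior policy plays it at stage $k$ with probability $1/C_k$, independently of everything else. Let $T$ be the number of initial stages at which action 1 is played, so that $\mathbb P_b(T\ge k)=1/W_k$. All rewards after stage $T$ are zero, and the covariates after $X_1=X$ are constant.

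Fix $0<\beta\le\min(\tau,1-\tau)/20$. Let $X$ be uniform on $[1/8,5/8]$ plus independent noise with a smooth symmetric density supported in $[-\beta,\beta]$. Then $X\in[0,3/4]$, and its density is smooth and equals 2 within $9\beta$ of its $\tau$th quantile.

Choose stages $k_1<\dots<k_J$, sizes $a_j>0$ with $\sum_ja_j\le1$, and probabilities $q_j\in(0,1/2]$. Under **instance 0**, the variables $X$ and $B_j\sim\text{Bernoulli}(q_j)$ are independent. For $k\le T$, the reward is $\lambda_kX$ plus bonuses. The $j$th bonus totals $\beta a_jB_j$ and is paid in fixed proportions from stage $k_j$ on, the first proportion being positive. Thus $B_j$ is observed exactly when $T\ge k_j$. Under the target,

$$G=S_J,\qquad\text{where}\quad S_j=X+\beta\sum_{i\le j}a_iB_i .$$

Let $\eta^0$ be the $\tau$th quantile of $G$. Every $S_j$ has density 2 on $[\eta^0-8\beta,\eta^0+8\beta]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $h\in(0,1]$ and a small constant $c>0$, define

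$$u_j=\sum_{i\ge j}a_i,\qquad h_j=u_j\vee h,\qquad v_j=\frac{W_{k_j}q_ja_j^2}{h_j},\qquad v=\sum_jv_j,$$

$$g_j(x)=c\,\varepsilon\,\frac{v_j}v\,\psi\Big(\frac{x-\eta^0}{\beta h_j}\Big),\qquad \xi_j=\frac{B_j-q_j}{q_j(1-q_j)}\cdot\frac{g_j(S_{j-1})}{a_j}.$$

Under **instance 1**, the vector $(X,B_1,\dots,B_J)$ has density $1+\sum_j\xi_j$ relative to instance 0. In both instances, the generator is the true conditional law under instance 0.

**Lemma 3.** *Suppose $\varepsilon\le h^{1+s}$, $N\varepsilon^2\le64v$, and $\varepsilon\le2a_j\min(q_j,\delta)$ for all $j$. For $c$ small and $L$ large, depending only on $(s,\beta)$, both instances satisfy (B1), (B3) and (B4), and their observed laws have $\chi^2\le1/(2N)$. Their $\tau$th quantiles differ by $\gtrsim\varepsilon$. If $h=1$, so do their means.*

**Proof.** Condition (B1) holds by construction.

**Step 1: Validity and generator accuracy.** The $\xi_j$ are martingale differences under instance 0, and

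$$\sum_j|\xi_j|\le\sum_j\frac{\|g_j\|_\infty}{a_jq_j}\le2c\le\frac12 .$$

So instance 1 is a probability law. Given $(X,B_1,\dots,B_i)$, its conditional density relative to instance 0 is

$$1+\frac{\sum_{j>i}\xi_j}{1+\sum_{j\le i}\xi_j}.$$

The conditional mean of $|\xi_j|$ given the preceding variables is $2g_j(S_{j-1})/a_j$. The conditional total variation distance is therefore at most $2\sum_j\|g_j\|_\infty/a_j\le4c\delta\le\delta$. This proves (B4).

**Step 2: Separation and smoothness.** Let $F_0$ and $F_1$ be the two target distribution functions. Averaging over $B_j$ gives

$$\mathbb E_0[\xi_j\mathbb I\{G\le t\}]=-\frac1{a_j}\mathbb E_0\big[g_j(S_{j-1})\,\mathbb I\{0\le t-(G-S_j)-S_{j-1}<\beta a_j\}\big].$$

The variable $S_{j-1}$ is independent of $G-S_j$ and has density 2 on the support of $g_j$. Let $\zeta_j$ be $G-S_j$ plus an independent uniform variable on $[0,\beta a_j]$. Then $0\le\zeta_j\le\beta u_j$ and

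$$F_1(t)-F_0(t)=-2\beta\sum_j\mathbb E_0\,g_j(t-\zeta_j).\tag{6}$$

Differentiating gives $\|f_1-f_0\|_s\lesssim c\,\varepsilon h^{-1-s}\le c$. Also, $f_0$ is a mixture of translates of the fixed smooth density of $X$. For small $c$, both densities therefore have bounded norm and lie in $[1,3]$ within $8\beta$ of $\eta^0$.

Since $u_j\le h_j$, equation (6) gives $F_1(\eta^0)=\tau-2\beta c\varepsilon$. The quantile thus moves by an amount between $2\beta c\varepsilon/3$ and $2\beta c\varepsilon$, and (B3) holds. If $h=1$, integrating (6) shows that the means differ by at least $4\beta^2c\varepsilon$.

**Step 3: Divergence.** By the martingale property, the likelihood ratio of one observed trajectory is $1+\sum_j\xi_j\mathbb I\{T\ge k_j\}$. The summands are orthogonal, and $\mathbb E_0g_j(S_{j-1})^2\le8\beta h_j(c\varepsilon v_j/v)^2$. Hence

$$\chi^2=\sum_j\frac{\mathbb E_0\,g_j(S_{j-1})^2}{W_{k_j}q_j(1-q_j)a_j^2}\le\frac{16\beta c^2\varepsilon^2}{v}\le\frac{1024\beta c^2}N .$$

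This is at most $1/(2N)$ for small $c$. ∎

**The case $N\le\varepsilon^{-2}$.** Use no bonuses, so that $G=X$ and the generator is exact for every law of $X$. Subtract $c\varepsilon\psi((t-\eta^0)/\beta)$ from the distribution function of $X$. For small $c$, this preserves all the assumptions, has $\chi^2\lesssim c^2\varepsilon^2$, and moves the quantile and the mean by order $c\varepsilon$. Therefore, for every $\delta$,

$$N\le\varepsilon^{-2}\ \Longrightarrow\ \min(\mathcal R_\tau,\mathcal R_\mu)\gtrsim\varepsilon.\tag{7}$$

### C.2 Proof of the Lower Bound in Theorem 1

By (7), we may assume $\varepsilon\le\delta$. Let $z$ attain the maximum in (3). Put $q=1$ if $\kappa\le p$, and $q=\varepsilon/z$ otherwise. Let $k_1$ be the last stage with $r_{k_1}\ge zq^{1/p}$. Then $W_{k_1}=r_{k_1+1}^{-\kappa}\ge z^{-\kappa}q^{-\kappa/p}$.

Use the construction with $J=1$, $a_1=z$, $q_1=q/2$, $h=\varepsilon^\theta$ and $\beta\le(1-\gamma)/4$. Pay the whole bonus at stage $k_1$. In both instances $\mathbb P(B_1=1\mid X)\le q$, so the conditional $L^p$ norm of $R_{k_1}$ is at most

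$$\tfrac34\lambda_{k_1}+\beta zq^{1/p}\le\tfrac34\lambda_{k_1}+\beta r_{k_1}\le\lambda_{k_1}.$$

Thus (B2) holds. Moreover, $2a_1\min(q_1,\delta)=\min(zq,2z\delta)\ge\varepsilon$, and

$$v\ge\frac{z^{2-\kappa}q^{1-\kappa/p}}{2(z\vee h)}=\frac{\varepsilon^2N^*(\varepsilon)}2\ge\frac{N\varepsilon^2}2 .$$

Lemma 3 and the two-point bound complete the proof. ∎

### C.3 Proof of the Lower Bound in Theorem 2

Take $h=\varepsilon^\theta$ for the quantile and $h=1$ for the mean. If $m=0$, use (7).

Otherwise select stages backwards, starting from $m$. After selecting $k$, select the largest $k'$ with $r_{k'}\ge2r_k$, and stop when there is none. Label the selected stages $k_1<\dots<k_J=m$.

Set $q_j=1/2$, $a_J=r_m$ and $a_j=r_{k_j}-r_{k_{j+1}}$ for $j<J$. Then $u_j=r_{k_j}$ and $a_j\ge\max(u_j/2,r_m)$. Pay the bonuses so that $R_k=\lambda_k(X+\beta B_j)$ for $k_j\le k<k_{j+1}$, with the last block running to the horizon. Then (B2) holds with $p=\infty$, and

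$$\varepsilon<\delta r_m\le2a_j\min(q_j,\delta).$$

Put $k_0=0$. For $k_{j-1}<k\le k_j$, the selection rule gives $u_j\le r_k<2u_j$. In particular $u_1>1/2$. Hence

$$\mathcal V(\varepsilon,h)\le1+4\sum_j\frac{W_{k_j}u_j^2}{h_j}\le8\sum_j\frac{W_{k_j}u_j^2}{h_j}\le64v .$$

Lemma 3 and the two-point bound complete the proof. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1.1

**Step 1: The quantile.** For $\delta=1$, the function maximized in (3) is a power of $z$ on each of $[\varepsilon,\varepsilon^\theta]$ and $[\varepsilon^\theta,1]$. Evaluating it at the three endpoints gives $N^*(\varepsilon)=\varepsilon^{-d_\tau}$, where

$$d_\tau=\max\big\{2,\ \ 2+\theta(\kappa-1)+(1-\theta)(\kappa/p-1)_+,\ \ \kappa+\theta\big\}.$$

The second entry minus the third equals $(1-\theta)(2-\kappa)$ for $\kappa\le p$, and $(1-\theta)(1-\kappa/p')$ for $\kappa\ge p$. This gives the stated cases. Now apply Theorem 1 with $\varepsilon=N^{-1/d_\tau}$.

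**Step 2: The mean.** Put $\varepsilon=N^{-1/d_\mu}$ and $\alpha=\min(p,2)$. Average the per-decision score $\sum_{k\le n}w_kR_k$ of Precup, Sutton and Singh (2000). Its bias is at most $r_{n+1}\le\varepsilon$.

For independent centered variables, $\mathbb E|\sum_iZ_i|^\alpha\le2\sum_i\mathbb E|Z_i|^\alpha$ (von Bahr and Esseen, 1965). Since $\mathbb E_b|w_kR_k|^\alpha\le W_k^{\alpha-1}r_k^\alpha$, stage $k$ contributes expected error

$$\lesssim r_k\,(r_k^{-\kappa}/N)^{1-1/\alpha}.$$

This is a power of $r_k\in[\varepsilon,1]$ and is at most $\varepsilon$ at both endpoints. So $\mathcal R_\mu\lesssim n\varepsilon$.

The lower bounds with exponents $2$ and $\kappa$ follow from Theorem 2. For the exponent $p'$ we use the classical rare-value argument (see Devroye et al., 2016). Start from the instance with no bonuses, and add $N^{1/p}$ to $R_1$ with probability $c/N$, independently of $X$. For small $c$ the assumptions still hold, and the $N$-sample laws are within total variation $c$. The means differ by $cN^{-1/p'}$, so $\mathcal R_\mu\gtrsim N^{-1/p'}$.

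**Step 3: Comparison.** We always have $d_\tau>\kappa$. Also, $d_\tau=2$ for $\kappa\le1$, and $d_\tau$ increases strictly thereafter. This proves the claim for $p\ge2$.

For $p<2$, the crossover is the unique solution of $d_\tau=p'$, and it lies in $(1,p')$. On that interval, $d_\tau$ is the larger of the two middle expressions in the corollary. Setting each equal to $p'$ and taking the smaller root gives $\kappa^*$. ∎

### D.2 Proof of Corollary 1.2

For $\kappa>p$, formula (3) gives $N^*(\delta)=\delta^{-1-\kappa/p}\ge N$. Theorem 1 yields $\mathcal R_\tau\gtrsim\delta$. The matching upper bound is the first paragraph of Section B.1 with $\varepsilon=\delta$. ∎

### D.3 Proof of Corollary 2.1

Let $\kappa<1$. The lower bound is (7). For the upper bound we may assume $p<\infty$. Take $\varepsilon=N^{-1/2}$ and average the score

$$\phi_t(0)+\sum_{k\le n}w_k\{\phi_t(G_k)-\phi_t(G_{k-1})\}.$$

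By Lemma 2(c), its bias is $\lesssim r_{n+1}\le\varepsilon$. Since $\phi_t$ is bounded, the same lemma bounds its $L^2$ norm by a multiple of $1+\sum_k(W_kr_k)^{1/2}$, which is finite. Lemma 2(a) and (d) give $\mathcal R_\tau\lesssim N^{-1/2}$.

Let $\kappa\ge1$. If $\delta=O(N^{-1/2})$, the direct method attains the root-$N$ rate. Otherwise $\delta\sqrt N\to\infty$ along a subsequence. Fix $M>0$ and put $\varepsilon=M/\sqrt N$. Along this subsequence, each fixed stage $k$ eventually contributes

$$(W_k-W_{k-1})r_k\ge\gamma^{-\kappa}-1$$

to $\mathcal V(\varepsilon,\varepsilon^\theta)$. Hence $\mathcal V(\varepsilon,\varepsilon^\theta)\ge M^2=N\varepsilon^2$ eventually. Bounded rewards satisfy (B2) for every $p$, so Theorem 2 gives $\sqrt N\,\mathcal R_\tau\gtrsim M$. Since $M$ is arbitrary, $\mathcal R_\tau$ is not $O(N^{-1/2})$. ∎
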